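# Load Balancing in Prefix TCAMs with Convex Server Costs: Hardness and Near-Optimal Tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A switch can divide traffic among $k$ servers by mapping $2^W$ equally likely addresses to them with prefix rules, stored in a ternary content addressable memory (TCAM). With only $n$ rules the desired loads must usually be approximated. Optimal algorithms are known for a few particular error measures. We study the general problem, in which each server has its own interval of allowed loads and its own integer-valued convex cost. We give a polynomial-time algorithm that uses at most $n+4W+10$ rules and whose total cost is no larger than that of the best table with $n$ rules. The overhead does not depend on the number of servers.

We also show that this overhead is nearly the best possible when $W$ is part of the input. For every fixed $\varepsilon\in(0,1)$, it is NP-hard to approximate the smallest two-sided relative error within a factor of $3-\varepsilon$, even with $W^{1-\varepsilon}$ extra rules. This answers a question of Sadeh, Rottenstreich and Kaplan and shows that their general lifting problem is NP-hard. Matching the best Kullback–Leibler or $\chi^2$ divergence with $W^{1-\varepsilon}$ extra rules is NP-hard as well.

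## I. Introduction

A network that serves requests from several servers, or forwards them over several paths, has to decide what share of the traffic each target receives. A switch can enforce these shares with rules that match a prefix of an address field [2], [3], [4]. The rules reside in a TCAM, a small memory that other tasks also use. It is therefore important to know how well the load can be balanced with a given number of rules.

If the loads are prescribed exactly, the Bit Matcher algorithm [5] and the Niagara algorithm [3] find a smallest table. For a budget of $n$ rules, Sadeh, Rottenstreich and Kaplan [1] showed how to minimize the maximum deviation $L_\infty$, the maximum overload, and the maximum relative overload. They later did the same for the total deviation $L_1$ [6].

Each of these measures either ignores underload or counts a deviation equally at all servers. They cannot express the requirement that every server be within 1% of its share, or an objective such as the average delay over servers of different speeds. The authors of [1] formulated the *lifting problem*, which asks for a smallest table that puts each load in a given interval. They solved three special cases of it. They left open the two-sided relative error, and the more general lifting instances to which it leads.

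In this paper we treat all intervals and all sums of convex server costs. We determine, up to a factor of $W^\varepsilon$, how many spare rules an efficient algorithm needs in order to match the optimum, assuming P $\ne$ NP.

**Our Contributions.** All results concern prefix rules and equally likely addresses, as in [1].

(1) We give a polynomial-time algorithm for arbitrary load intervals and arbitrary integer-valued convex costs. With $4W+10$ extra rules, it does at least as well as the best table with $n$ rules (Theorem 1). In particular, it solves the lifting problem and the two-sided relative error problem with this overhead (Corollary 2). The overhead is a vanishing fraction of the table when $n\gg W$.

(2) We prove that the two-sided relative error is NP-hard to approximate within $3-\varepsilon$, even with $(n+W)^{1-\varepsilon}$ extra rules (Theorem 3). The lifting problem is NP-hard with the same additive slack (Corollary 4). To the best of our knowledge, these are the first hardness results for traffic splitting with equally likely addresses.

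(3) We prove that, with the same number of extra rules, it is NP-hard to match the optimum of any smooth divergence with positive curvature (Theorem 5). This covers the Kullback–Leibler, $\chi^2$ and Hellinger divergences.

In (2) and (3) the width $W$ is part of the input. The hard instances have widely spread weights and small optimal error.

Section II defines the problems. Section III shows that the size of a smallest table is the optimum of a fractional problem, and Section IV derives the algorithm from this. Section V encodes Boolean formulas by signed binary representations, and Section VI turns the encoding into hardness results. Sections VII and VIII discuss related work and open questions.

## II. Traffic Splitting Problem

A *rule* consists of a binary prefix of length at most $W$ and a target in $\{1,\dots,k\}$. Each $W$-bit address goes to the target of the longest prefix that it matches. A table thus realizes a *partition*, which is a vector $Y=[y_1,\dots,y_k]$ of non-negative integer weights with sum $2^W$. The *complexity* $\lambda(Y)$ is the smallest number of rules that realize $Y$. We write $\lg$ for $\log_2$.

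**Definition 1 (Transactions).** The transaction $[i\to_\ell j]$ moves weight $2^\ell$ from the sender $i$ to the receiver $j$. We call $\ell$ its *level*. A sequence of transactions *induces* $Y$ if, when applied to $Y$, it gathers all the weight in one target $j$ and then removes it by a final transaction $[j\to_W\bot]$. Intermediate weights may be negative.

The Bit Matcher algorithm processes the levels $\ell=0,\dots,W-1$. It sorts the weights whose bit $\ell$ is $1$ by their reversed binary representations. Each weight in the smaller half then sends $2^\ell$ to a different weight in the larger half. After the last level it adds the final transaction.

**Fact 1** ([5]; see also [1, Section II])**.** *The length of a shortest sequence that induces $Y$ is $\lambda(Y)$. Bit Matcher produces such a sequence, and a table with $\lambda(Y)$ rules, in polynomial time.*

**Problem 1 (Convex Approximation).** The input consists of $W$, a budget $n\ge1$, and, for each target, integers $0\le a_i\le b_i\le2^W$ and a convex function $f_i:\{a_i,\dots,b_i\}\to\mathbb Z$. A partition is *feasible* if $a_i\le y_i\le b_i$ for all $i$, and its *cost* is $\sum_if_i(y_i)$. Find a feasible partition of minimum cost among those with $\lambda(Y)\le n$.

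We denote this minimum by $\mathrm{OPT}(n)$, which is $\infty$ if there is no such partition. The functions are given by evaluation oracles, together with a bound $|f_i|\le2^B$. Polynomial time means polynomial in $k$, $W$ and $B$. We may assume $n\le kW+1$, since Bit Matcher never uses more rules.

The next two problems are from [1].

**Problem 2 (Lifting).** Given $W$ and intervals $[a_i,b_i]$ that admit a feasible partition, find a feasible partition of minimum complexity.

**Problem 3 (Two-Sided Relative Error).** Given $n\ge1$ and a partition $P$ with positive weights, find a partition $Y$ with $\lambda(Y)\le n$ that minimizes
$$L_{\infty,r}(Y,P)=\max_i\frac{|y_i-p_i|}{p_i}.$$

**Definition 2 (Representations).** A *representation* of an integer $v$ is a finite multiset of terms $\pm2^\ell$, $\ell\ge0$, with sum $v$. It is *minimal* if it has the fewest possible terms, and we denote this number by $\mathrm{wt}(v)$. A *digit string* is a vector $d\in\{-1,0,1\}^{\{0,\dots,W\}}$. It is a representation of $\mathrm{val}(d)=\sum_\ell d_\ell2^\ell$.

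In a Bit Matcher sequence each target takes part in at most one transaction per level. Put $d_{i,\ell}=1$ if $i$ sends at level $\ell$, $d_{i,\ell}=-1$ if it receives, and $d_{i,\ell}=0$ otherwise. These *Bit Matcher digits* satisfy
$$\mathrm{val}(d_i)=y_i,\qquad \sum_id_{i,\ell}=0\ \ (\ell<W),\qquad \lambda(Y)=|\{(i,\ell):d_{i,\ell}=1\}|. \tag{1}$$
The only non-zero digit at level $W$ is a single $1$.

**Example 1.** For $Y=[5,5,6]$, Bit Matcher can produce $[1\to_02][2\to_13][1\to_22][2\to_33][3\to_4\bot]$. The representations are $5=1+4$, $5=-1+2-4+8$ and $6=-2-8+16$. They have $\lambda(Y)=5$ positive terms.

## III. Fractional Representations

In this section we let each target mix several representations of its weight, and count terms only in expectation. We show that this saves nothing. Consequently our algorithm will have to round only the loads, and not their representations.

**Definition 3 (Size).** Let $R=(R_1,\dots,R_k)$ be random representations, each with finitely many outcomes. Let $N_\ell^+$ and $N_\ell^-$ be the expected total numbers of terms $+2^\ell$ and $-2^\ell$ in them. The *size* of $R$ is $\sum_\ell\max(N_\ell^+,N_\ell^-)$.

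By (1), the Bit Matcher digits of $Y$ have size $\lambda(Y)$.

**Lemma 1.** *Let $Y$ be a partition. If every outcome of $R_i$ represents $y_i$, for every $i$, then $\lambda(Y)\le\mathrm{size}(R)$.*

*Proof.* The size is continuous in the probabilities, so we may assume that they are dyadic. Let $N$ be a large power of two such that they are all multiples of $1/N$. Let $Y^N$ be the partition of $N2^W$ that consists of $N$ copies of $Y$ and one dummy target of weight $0$.

Give each outcome of $R_i$ to a proportional number of the copies of target $i$. At each level, pair as many positive terms as possible with negative terms. Turn each pair into a transaction from the owner of the positive term to the owner of the negative term, omitting it if the owners coincide. Turn each unpaired term into a transaction with the dummy. This zeroes all weights except that of the dummy, so
$$\lambda(Y^N)\le N\cdot\mathrm{size}(R)+1.$$

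Now run Bit Matcher on $Y^N$. Equal weights are interchangeable, so ties may be broken arbitrarily. At each level below $W$ we may therefore take the larger half to be the union of the larger halves of the $N$ copies, and pair weights within each copy. On these levels the algorithm then performs $N(\lambda(Y)-1)$ transactions. Afterwards $N$ targets have positive weight, and each must still send at least once. By Fact 1, $\lambda(Y^N)\ge N\lambda(Y)$.

Hence $\lambda(Y)\le\mathrm{size}(R)+1/N$ for arbitrarily large $N$. ∎

## IV. Solving the Convex Approximation Problem

In this section we solve a linear program in which each target mixes digit strings of different values. We then round the mean values and apply Lemma 1.

### A. The Linear Program

A *column* is a pair $(i,d)$, where $d$ is a digit string with $a_i\le\mathrm{val}(d)\le b_i$. The system $\mathrm{LP}(V,n)$ has a variable $w_{i,d}\ge0$ for each column, and variables $t_0,\dots,t_W$. Its constraints are
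$$\sum_dw_{i,d}=1\ \ (\forall i),\qquad \sum_{i,d}\mathrm{val}(d)\,w_{i,d}=2^W,\qquad \sum_{i,d}f_i(\mathrm{val}(d))\,w_{i,d}\le V,$$
$$\sum_{i,d:\ d_\ell=\sigma}w_{i,d}\le t_\ell\ \ (\forall\ell,\ \sigma=\pm1),\qquad \sum_\ell t_\ell\le n.$$
A solution gives each target a random digit string, with size at most $n$ and expected cost at most $V$. By (1), the system is feasible whenever $\mathrm{OPT}(n)\le V$.

There are exponentially many columns. We handle them by approximate separation in the dual, following Karmarkar and Karp [8]. Given prices $\pi_\ell^{1},\pi_\ell^{-1}$, put $\pi_\ell^0=0$ and $\pi(d)=\sum_\ell\pi_\ell^{d_\ell}$.

**Lemma 2.** *Let $g$ be a rational-valued convex function on $\{a,\dots,b\}\subseteq\{0,\dots,2^W\}$, and let all prices be rationals in $[0,\theta]$. In polynomial time we can find a string with value in $[a,b]$ that minimizes $g(\mathrm{val}(d))+\pi(d)$ up to an additive error of $\theta/k$.*

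*Proof.* We first compute a cheapest string with value in a given interval $[u,v]$. Let $C_\ell(u,v)$ be the smallest price of digits $d_\ell,\dots,d_W$ with $u\le\sum_{j\ge\ell}d_j2^{j-\ell}\le v$. Then $C_{W+1}(u,v)$ is $0$ if $u\le0\le v$ and $\infty$ otherwise, and
$$C_\ell(u,v)=\min_{\sigma\in\{-1,0,1\}}\Big(\pi_\ell^\sigma+C_{\ell+1}\big(\lceil\tfrac{u-\sigma}2\rceil,\lfloor\tfrac{v-\sigma}2\rfloor\big)\Big).$$
Starting from $C_0(u,v)$, the arguments at level $\ell$ are $\lceil(u-s)/2^\ell\rceil$ and $\lfloor(v-s)/2^\ell\rfloor$ with $|s|<2^\ell$. Each takes at most three values, so there are $O(W)$ states.

Find a minimizer $v^*$ of $g$ by binary search. If $\theta=0$, return its binary expansion. Otherwise round each price down to a multiple of $\theta/(k(W+1))$. This lowers $\pi(d)$ by at most $\theta/k$, and leaves at most $k(W+1)^2+1$ possible totals.

For each total $q$, use the dynamic program and binary search to find, on each side of $v^*$, a string of rounded price at most $q$ whose value is in $[a,b]$ and closest to $v^*$. Since $g$ is monotone on each side of $v^*$, one of these strings is optimal for the rounded prices. Return that string. ∎

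**Lemma 3.** *In polynomial time we can either conclude that $\mathrm{OPT}(n)=\infty$, or find $V\le\mathrm{OPT}(n)$ and a solution of $\mathrm{LP}(V,n+1)$ in which at most $W+3$ targets use more than one string.*

*Proof.* Fix an integer $V$. By Farkas' lemma, $\mathrm{LP}(V,n')$ has no solution supported on a given set of columns if and only if there are numbers $\alpha,\theta,\mu_i$ and $\beta,\pi_\ell^{\pm1}\ge0$ such that
$$\pi_\ell^1+\pi_\ell^{-1}=\theta\ \ (\forall\ell),\qquad \sum_i\mu_i+\alpha2^W-\beta V-\theta n'\ge1, \tag{2}$$
$$\mu_i\le\beta f_i(\mathrm{val}(d))-\alpha\,\mathrm{val}(d)+\pi(d)\quad\text{for each column }(i,d)\text{ in the set}. \tag{3}$$

Run the ellipsoid method [9, Chapter 6] on this system with $n'=n+1$. At a query point, check (2) and the signs directly. Then apply Lemma 2 to each target, with $g(v)=\beta f_i(v)-\alpha v$. If a returned column violates (3), use it as the separating inequality. There are two possible outcomes.

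1. At some query point no violation is found. Lowering every $\mu_i$ by $\theta/k$ then gives a solution of (2) and (3) for all columns, with $n'=n$. So $\mathrm{LP}(V,n)$ is infeasible and $\mathrm{OPT}(n)>V$.
2. A violation is always found. The method then stops in polynomial time, and the inequalities it has seen form an infeasible system. So $\mathrm{LP}(V,n+1)$ has a solution on the polynomially many columns that were returned.

If the first outcome occurs for $V=k2^B$, then $\mathrm{OPT}(n)=\infty$. Otherwise, since $\mathrm{OPT}(n)>-k2^B-1$, binary search finds an integer $V$ for which the second outcome occurs and $\mathrm{OPT}(n)>V-1$. Costs are integers, so $V\le\mathrm{OPT}(n)$.

Restrict $\mathrm{LP}(V,n+1)$ to the columns found, turn its cost constraint into an objective, and compute an optimal vertex. Apart from non-negativity there are $k+2W+4$ constraints, and $W+1$ of the variables are the $t_\ell$. Hence at most $k+W+3$ of the variables $w_{i,d}$ are positive. Every target has at least one positive variable, and the claim follows. ∎

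### B. Rounding the Loads

Take the solution of Lemma 3, and let $F$ be the set of targets that use more than one string. Let $X_i$ be the value of the random string of target $i$, and let $\bar y_i=\mathbb EX_i$.

Rounding each $\bar y_i$ to a neighboring integer could add order $W$ terms per target, and order $W^2$ rules in total. We instead round each mean on the scale on which $X_i$ varies. For $i\in F$ define
$$\delta_i=\tfrac12\,\mathbb E|X_i-\bar y_i|=\mathbb E\max(X_i,\bar y_i)-\bar y_i=\bar y_i-\mathbb E\min(X_i,\bar y_i).$$
Let $h_i$ be the largest integer with $2^{h_i}\le\max(1,\delta_i)$. Let $u_i$ and $v_i$ be $\bar y_i$ rounded down and up to a multiple of $2^{h_i}$.

**Lemma 4.** *For $i\in F$ we have $[u_i,v_i]\subseteq[a_i,b_i]$. If $\hat f_i$ is an affine function that agrees with $f_i$ at $u_i$ and $v_i$, then $\hat f_i(\bar y_i)\le\mathbb Ef_i(X_i)$.*

*Proof.* Drop the index $i$, and extend $f$ linearly between consecutive integers. If $h=0$, the inclusion is clear, and $\hat f(\bar y)=f(\bar y)\le\mathbb Ef(X)$ by Jensen's inequality.

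If $h\ge1$ then $2^h\le\delta$, so $a\le\bar y-\delta\le u\le v\le\bar y+\delta\le b$. Subtracting an affine function from $f$ changes both sides of the claimed inequality equally. We may thus assume that $f\ge0$ and $f(\bar y)=0$. Then $f(X)=f(\max(X,\bar y))+f(\min(X,\bar y))$, and Jensen's inequality gives
$$\mathbb Ef(X)\ge f(\bar y+\delta)+f(\bar y-\delta)\ge f(v)+f(u)\ge\hat f(\bar y).\qquad∎$$

> **Algorithm 1: Convex approximation**
>
> 1. Compute the solution of Lemma 3, or report that $\mathrm{OPT}(n)=\infty$.
> 2. Set $y_i=\bar y_i$ for $i\notin F$, and $y_i=u_i$ for $i\in F$.
> 3. Go over $F$ by increasing slope of $\hat f_i$. Raise each $y_i$ towards $v_i$, and stop when the weights sum to $2^W$.
> 4. Return $Y$ and its Bit Matcher table.

**Theorem 1.** *For every input to Problem 1, Algorithm 1 runs in polynomial time. It either reports correctly that $\mathrm{OPT}(n)=\infty$, or returns a feasible partition $Y$ with*
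$$\sum_if_i(y_i)\le\mathrm{OPT}(n)\qquad\text{and}\qquad\lambda(Y)\le n+4W+10.$$

*Proof.* The running time follows from Lemma 3 and Fact 1. Since $\sum_i\bar y_i=2^W$ and $u_i\le\bar y_i\le v_i$, Step 3 reaches the sum $2^W$. All weights are integers, and $Y$ is feasible by Lemma 4. At most one $i\in F$ has $y_i\notin\{u_i,v_i\}$.

Step 3 minimizes $\sum_{i\in F}\hat f_i(y_i)$ over real $y_i\in[u_i,v_i]$ with the required sum, and the means are one such choice. By convexity and Lemma 4,
$$\sum_{i\in F}f_i(y_i)\le\sum_{i\in F}\hat f_i(y_i)\le\sum_{i\in F}\hat f_i(\bar y_i)\le\sum_{i\in F}\mathbb Ef_i(X_i).$$
The other targets keep their cost, so the total cost is at most $V\le\mathrm{OPT}(n)$.

To bound $\lambda(Y)$, we turn the random string of each $i\in F$ into a random representation of $y_i$. Delete its digits below level $h_i$, and let $T_i$ be the remaining value. Then add the binary expansion of $|y_i-T_i|$, with the appropriate sign. Deleting terms does not increase the size. Adding terms increases it by at most their expected number.

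Let $q_i=\lfloor|y_i-T_i|/2^{h_i}\rfloor$. We have
$$|y_i-\bar y_i|\le2^{h_i},\qquad \mathbb E|\bar y_i-X_i|=2\delta_i<4\cdot2^{h_i},\qquad |X_i-T_i|<2^{h_i},$$
so $\mathbb Eq_i<6$. At levels $h_i$ and above we add at most $\lg(q_i+1)$ terms. By concavity, this is less than $\lg7<3$ in expectation. Below level $h_i$ we add terms only if $y_i\notin\{u_i,v_i\}$. This happens for at most one target, and adds at most $W$ terms.

The new size is at most $n+1+3(W+3)+W=n+4W+10$. Lemma 1 completes the proof. ∎

**Corollary 2.** *In polynomial time we can solve Problem 2 with at most $4W+10$ rules more than the minimum. For Problem 3, we can find in polynomial time a table with at most $n+4W+10$ rules whose error is at most the optimal error for $n$ rules.*

*Proof.* Take $f_i=0$. For Problem 2, try $n=1,2,\dots$ until Algorithm 1 returns a partition.

For Problem 3, a bound $e$ on the error defines an interval for each target. Algorithm 1 either returns a table with error at most $e$, or shows that the optimal error exceeds $e$. Distinct values of $L_{\infty,r}(\cdot,P)$ differ by at least $2^{-2W}$. As in [1], we test $e=0$ and then run a binary search on $[0,2^W]$ until the range is shorter than $2^{-2W}$. The last table found has the required error. ∎

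**Remark.** After clearing denominators, Theorem 1 covers rationally weighted sums of absolute or squared deviations, including $\chi^2$. The second differences of the Kullback–Leibler cost $y\ln(y/p_i)$ are at least $2^{-W}$. Rounding its values to polynomially many bits therefore preserves convexity, and the theorem applies up to an exponentially small additive error in the cost.

## V. Encoding Formulas by Minimal Representations

In this section we reduce satisfiability to choosing minimal representations whose terms cancel at every level. We first rewrite the formula as constraints along a line, and then identify the line with the levels.

### A. Ports, Blocks and Nets

Two disjoint subsets of an ordered set *cross* if there are $a<b<c<d$ with $a,c$ in one subset and $b,d$ in the other.

**Fact 2** (de Berg and Khosravi [10])**.** *Satisfiability is NP-complete for formulas of the following form. Each clause has at most three literals, all positive or all negative. The formula comes with a crossing-free drawing in which the variables are segments on a horizontal line. Positive clauses lie above the line, negative clauses lie below it, and vertical legs join clauses to their variables.*

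Let $\varphi$ be such a formula. After eliminating pure literals, we may assume that each variable occurs with both signs. The drawing orders the positive occurrences from left to right, and the positive clauses are non-crossing sets of occurrences in this order. The same holds for the negative clauses.

We build a row of named *ports*, grouped into consecutive *blocks* that we write in brackets. The ports with the same name form a *net*. Go over the variables from left to right. For a variable with negative occurrences $o_1,\dots,o_\nu$ and positive occurrences $o'_1,\dots,o'_\rho$, take four new names $\mathsf A,\mathsf B,\mathsf C,\mathsf D$ and write
$$[o_1\,\mathsf A]\cdots[o_\nu\,\mathsf A]\ \ [\mathsf C\,\mathsf B]\ [\mathsf B\,\mathsf A]\ \ [o'_1\,\mathsf D]\cdots[o'_\rho\,\mathsf D]\ \ [\mathsf D\,\mathsf C].$$
For each clause, insert a block immediately after the block of its last occurrence. This block lists the occurrences of the clause in reverse order.

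Call the nets $\mathsf A$, $\mathsf B$ and the nets of positive occurrences *even*. Call the other nets *odd*. The row has three properties.

- **(P1)** Each block is either *mixed*, with two ports of different parities, or *closing*, with at most three ports of equal parity, each the last port of its net. The closing blocks are $[\mathsf B\,\mathsf A]$, $[\mathsf D\,\mathsf C]$ and the clause blocks.
- **(P2)** Each net has at least two ports, all in different blocks, and its first port is in a mixed block.
- **(P3)** Nets of equal parity do not cross.

Only (P3) needs an argument. The only other even ports within the span of $\mathsf A$ are those of $\mathsf B$, which lie between its last two ports. The only other odd ports within the span of $\mathsf C$ are those of $\mathsf D$. The nets of one clause are nested because of the reversed order. Nets of different clauses of the same sign do not cross because the clauses do not.

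A labeling of the ports by integers is *monotone* if it is non-increasing from left to right along every net.

**Lemma 5.** *(a) If $\varphi$ is satisfiable, there is a monotone $0/1$ labeling with exactly one $1$ in each block.*

*(b) Suppose that a monotone labeling gives $(0,1)$ or $(1,0)$ to every mixed block, and has sum at least $1$ on every closing block. Then $\varphi$ is satisfiable.*

*Proof.* (a) For a true variable, label all ports of $\mathsf A$ and $\mathsf C$, and the first ports of its positive occurrences, by $1$. Label all ports of $\mathsf B$ and $\mathsf D$, and the first ports of its negative occurrences, by $0$. For a false variable use the opposite labels. In each clause block, label one true occurrence by $1$ and the others by $0$.

(b) Call an occurrence *claimed* if its first port has label $1$. Each clause block has a positive label, so every clause has a claimed occurrence.

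Suppose that a negative occurrence of some variable is claimed. Then a port of $\mathsf A$ has label $0$, so the last port of $\mathsf A$ has label at most $0$. The last port of $\mathsf B$ is therefore positive, and the block $[\mathsf C\,\mathsf B]$ has labels $(0,1)$. In turn, the last port of $\mathsf C$ has label at most $0$, and all ports of $\mathsf D$ are positive. Hence no positive occurrence of this variable is claimed. So some assignment makes all claimed occurrences true. ∎

### B. Rigid and Flexible Servers

We write a representation as a polynomial, replacing each term $\pm2^\ell$ by $\pm x^\ell$. A minimal representation has at most one term per level, because two such terms could be merged or canceled.

**Lemma 6.** *For $j\ge0$ let $G_j(x)=1+x+x^3+\dots+x^{2j-1}$, with $G_0=1$, and let $g_j=G_j(2)$. Then $\mathrm{wt}(g_j)=j+1$, and the minimal representations of $g_j$ are exactly*
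$$G_j(x)+(x+1)(x-2)\sum_{0\le s<i}x^{2s},\qquad i=0,\dots,j. \tag{4}$$

*Proof.* Let $\kappa_j=\sum_{0\le s<j}4^s$, so $g_j=2\kappa_j+1$. We also prove that this sum is the unique minimal representation of $\kappa_j$. Both claims are clear for $j=0$.

A minimal representation of $2v$ is a doubled minimal representation of $v$. For odd $v$, a minimal representation consists of a term $\pm1$ and a minimal representation of $v\mp1$.

Let $j\ge1$. By induction, $\kappa_j-1=4\kappa_{j-1}$ has weight $j-1$, and $\kappa_j+1=2g_{j-1}$ has weight $j$. This proves the claim for $\kappa_j$. Both $g_j-1=2\kappa_j$ and $g_j+1=4g_{j-1}$ have weight $j$. The first gives (4) with $i=0$. The second gives (4) with $i\ge1$, since $-1+x^2G_{j-1}(x)=G_j(x)+(x+1)(x-2)$. ∎

**Example 2.** The minimal representations of $g_2=11$ are $1+2+8$, $\ -1+4+8$ and $-1-4+16$.

Fix an integer $\Delta\ge2$. We use two kinds of servers. A *rigid* server has an integer *offset*. A *flexible* server has a level $t\ge\Delta$, and its offset is $3\cdot2^{t-1}$, the midpoint of $2^t$ and $2^{t+1}$.

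**Definition 4 (Selection).** A *selection* chooses a minimal representation of the offset of each rigid server. For each flexible server of level $t$, it chooses a single term $+2^s$ with $t-\Delta\le s\le t+1$. It is *narrow* if always $s\in\{t,t+1\}$. It is *balanced* if the chosen polynomials sum to the zero polynomial.

We now construct the servers for $\varphi$.

**Levels.** Place the ports, in order, on levels of their own parity. Consecutive ports are $1$ apart within a mixed block, and $2$ apart within a closing block. Write $l_K$ and $r_K$ for the levels of the first and last port of a block $K$. The first block has $l_K\in\{\Delta+2,\Delta+3\}$. If $K'$ follows $K$ then $l_{K'}-r_K\in\{\Delta+6,\Delta+7\}$. Let $L$ be the level of the last port plus $6$. From now on we identify ports with their levels.

**Chains.** A *chain* on the levels $h,h+2,\dots,h+2(j-1)$ is a rigid server with offset $2^hg_j$. If it chooses $x^h$ times the polynomial (4), we say that it is *on* at the first $i$ of these levels. For each net, create an *outer* chain from its first port to its last port. For every two consecutive ports $h<h'$ of the net, also create an *inner* chain from $h+2$ to $h'-2$.

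Let $\Gamma(h)$ be the set of chains that contain level $h$. Given a selection, define
$$z_h=(\text{number of chains that are on at }h)-\lfloor|\Gamma(h)|/2\rfloor.$$
A chain that is on at a level is on at all its lower levels. Therefore
$$h<h'\ \text{ and }\ \Gamma(h)=\Gamma(h')\quad\Longrightarrow\quad z_h\ge z_{h'}. \tag{5}$$
By (P3), for two nets of equal parity, either the first lies between two consecutive ports of the second, or it has no port within the span of the second. This and the definition of the chains give:

- **(G1)** $\Gamma$ is the same at all ports of a net.
- **(G2)** If neither $h$ nor $h+2$ is a port, then $\Gamma(h)=\Gamma(h+2)$.
- **(G3)** If $h$ and $h'$ are the first and last ports of a net, and neither $h-2$ nor $h'+2$ is a port, then $\Gamma(h-2)=\Gamma(h'+2)$.

**Quads.** For each block $K$ and each $t$ with $l_K\le t<r_K$, create a *quad* of four flexible servers with levels $t,t,t+1,t+2$. Its *reference* choice is $(2,2,4,4)\cdot2^t$, and its *switched* choice is $(1,1,2,8)\cdot2^t$. Both are narrow. Switching changes the polynomial of the quad by
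$$x^t(2+x+x^3)-x^t(2x+2x^2)=x^t(x-1)(x+1)(x-2). \tag{6}$$

**Constants.** Let $z_h^0=1$ if $h=r_K$ for some block $K$, and $z_h^0=0$ otherwise. Define
$$A(x)=\sum_{\text{chains}}x^hG_j(x)+(x+1)(x-2)\sum_h\big(\lfloor|\Gamma(h)|/2\rfloor+z_h^0\big)x^h+\sum_{\text{quads}}x^t(2x+2x^2).$$
For each coefficient $A_h$, create $|A_h|$ rigid servers with offset $-\mathrm{sign}(A_h)2^h$.

There are $O(L^2)$ servers in total, and every offset has absolute value at most $2^{L-3}$. The offsets of a quad sum to $12\cdot2^t$, so the offsets of the chains and quads sum to $A(2)$. Hence all offsets together sum to $0$.

Given a selection, let $J_K$ be the total polynomial of the quads of block $K$ minus that of their reference choices. Let $Z(x)=\sum_h(z_h-z_h^0)x^h$. By construction, the chosen polynomials sum to
$$\sum_KJ_K(x)+(x+1)(x-2)Z(x). \tag{7}$$
Every selection has the same number of terms, which we denote by $\omega=O(L^2)$. Since $J_K(1)=0$, the value of (7) at $x=1$ is even, and so $\omega$ is even.

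**Lemma 7.** *If $\varphi$ is satisfiable, there is a narrow balanced selection. If there is any balanced selection, then $\varphi$ is satisfiable.*

*Proof.* Suppose that $\varphi$ is satisfiable, and take the labeling of Lemma 5(a). Turn each outer chain on up to the last port of its net with label $1$, or nowhere if there is no such port. Turn an inner chain on at all its levels if the port that follows it has label $0$, and nowhere otherwise. Between consecutive ports of a net, exactly one of its two chains is on. So $z_h$ equals the label at each port, and is $0$ elsewhere.

If the label $1$ of block $K$ is at level $h$, switch the quads $t=h,\dots,r_K-1$ and keep the reference choice in the others. By (6), $J_K=(x+1)(x-2)(x^{r_K}-x^h)$. The block contributes $x^h-x^{r_K}$ to $Z$, so (7) vanishes.

For the converse, take a balanced selection. We show that the values $z_h$ at the ports satisfy the conditions of Lemma 5(b). They are monotone by (G1) and (5).

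*Separating the blocks.* Setting $x=2$ in (7) gives $\sum_KJ_K(2)=0$. A block has at most $16$ flexible servers, whose terms lie on the levels $l_K-\Delta,\dots,r_K+2$. Thus $|J_K(2)|<2^{r_K+6}$, whereas $J_{K'}(2)$ is divisible by $2^{r_K+6}$ for every later block $K'$. By induction from the first block, $J_K(2)=0$ for all $K$.

Since also $J_K(1)=0$, we can write $J_K=(x-1)(x-2)Q_K$. The polynomial $Q_K$ is supported on the *window* $[l_K-\Delta,r_K]$. Dividing (7) by $x-2$ gives
$$(x-1)\sum_KQ_K+(x+1)Z=0. \tag{8}$$
Call the maximal runs of levels outside the windows *gaps*. Each gap has at least two levels. By (8), $z$ vanishes on the lowest gap, and $z_{h+1}=-z_h$ whenever $h$ and $h+1$ lie in one gap.

We now treat the blocks in order. Consider a block $K$, write $l=l_K$ and $r=r_K$, and assume that $z$ vanishes on the gap below its window. Let $Z_K$ be the part of $Z$ in the window. The coefficients of (8) on the levels $l-\Delta,\dots,r+1$ give
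$$(x-1)Q_K+(x+1)Z_K+z_{r+1}x^{r+1}=0. \tag{9}$$
In both cases below we obtain $z_{r+1}=0$. Then $z$ vanishes on the next gap, and the induction continues.

*Case 1: $K$ is mixed.* There is one quad. In units of $2^l$, its terms are powers of two, bounded by $2,2,4,8$ respectively. Their sum is $12$, because $J_K(2)=0$. If the fourth term is not $8$, the terms must be $2,2,4,4$. Otherwise the first three sum to $4$, so they are $2,1,1$ in some order.

By (6), $Q_K$ is $0$ or $x^l(x+1)$. Setting $x=-1$ in (9) gives $z_{r+1}=0$. It follows that $Z_K$ is $0$ or $x^l-x^{l+1}$. Thus $(z_l,z_r)$ is $(0,1)$ or $(1,0)$, and $z$ vanishes on the rest of the window.

*Case 2: $K$ is closing.* Let $h$ be a level of the window that is not a port, or let $h=r+1$. We can reach $h$ from the gap below in steps of two without meeting a port. By (G2) and (5), $z_h\le0$.

Let $h_0$ be the first port of the net that ends at $r$. It lies in an earlier mixed block, so $z_{h_0-2}=0$ by Case 1. By (G3) and (5), $z_{r+2}\le0$. Since $z_{r+2}=-z_{r+1}$ and $z_{r+1}\le0$, both are $0$.

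Setting $x=1$ in (9) now gives $Z_K(1)=0$, that is, $z$ sums to $1$ over the window. The levels that are not ports contribute at most $0$, so the ports contribute at least $1$. ∎

## VI. Hardness of Traffic Splitting

In this section we turn the servers of Section V into a partition. We place many copies of them on disjoint levels, so that an unsatisfiable formula costs many rules.

### A. The Partition

Let $m$ be a positive integer, let $M=2mL$, and let $\gamma\in\{1,2\}$. Take $m$ copies of the servers. In copy $j=0,\dots,m-1$, multiply the offsets by $2^{jL}$ and add $jL$ to the levels of the flexible servers.

Give every rigid server the *base* $2^M$, and every flexible server of level $t$ the base $2^{2M+\gamma t}$. The desired weight $p_i$ of a server is its base plus its offset.

Let $2^W$ be the smallest power of two that is at least the sum of the bases. For each power of two in the binary expansion of the difference, add a *padding* target with this base and offset $0$. These bases are at least $2^M$. The offsets sum to $0$, so $P$ is a partition. Let $k$ be its number of targets, and set
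$$n=k+m\omega/2.$$

We have $n+W=O(mL^2)$. Given $\varepsilon\in(0,1)$, we take $m=L^{\lceil3/\varepsilon\rceil}$. We may assume that $\varphi$ is large, and then
$$(n+W)^{1-\varepsilon}\le m/8. \tag{10}$$

For a partition $Y$ and a flexible server $i$ of level $t$, put $\eta_i=|y_i-p_i|/2^{t-1}$. Call the server *far* if $\eta_i>3-2^{1-\Delta}$, and *near* if $\eta_i<1-2^{1-\Delta}$. Call $Y$ *admissible* if $y_i=p_i$ for all rigid servers and $y_i\ge2^{mL}$ for all targets.

**Lemma 8.** *If $\varphi$ is satisfiable, there is a partition $Y$ with $\lambda(Y)\le n$, with $\eta_i=1$ for all flexible servers, and with $y_i=p_i$ for all other targets.*

*Proof.* Use a narrow balanced selection in every copy, and let $y_i$ be the base plus the value chosen for $i$. Pairing opposite terms at each level gives $m\omega/2$ transactions that turn $Y$ into the vector of bases. The bases are $k$ powers of two with sum $2^W$, so $k$ disjoint prefixes realize them. Now apply Fact 1. ∎

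**Lemma 9.** *Suppose that $\varphi$ is unsatisfiable. Let $Y$ be admissible, with $n_{\rm far}$ far servers and $n_{\rm near}$ near servers, and let $s=\lambda(Y)-n$. Then*
$$2s\ge m-2n_{\rm far}\qquad\text{and}\qquad 2s\ge n_{\rm near}-n_{\rm far}.$$

*Proof.* Consider the Bit Matcher digits of $Y$. Since $y_i\ge2^{mL}$, every target has a digit $1$ at level $mL$ or above. Let $N_j$ be the number of non-zero digits, over all targets, in the *band* of levels $jL,\dots,(j+1)L-1$. Half of these digits are positive, so (1) gives
$$2s\ge\sum_j(N_j-\omega). \tag{11}$$

Consider a server of copy $j$ that is not far. Let $v$ be its weight in $Y$ minus its base. Let $v'$ be $v$ minus the value of its digits below the band. Then $v'$ is a multiple of $2^{jL}$, and $|v'-v|<2^{jL}$. So $v'$ lies in every closed interval that contains $v$ and whose endpoints are multiples of $2^{jL}$. This has three consequences.

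- For a rigid server, $v'$ is its offset.
- For a flexible server of level $t$, we have $2^{t-\Delta}\le v'\le3\cdot2^t-2^{t-\Delta}$. Thus $\mathrm{wt}(v')\ge1$, with equality only for the terms allowed in Definition 4.
- For a near server, we have $2^t+2^{t-\Delta}\le v'\le2^{t+1}-2^{t-\Delta}$. Thus $\mathrm{wt}(v')\ge2$.

Put $H=2^{(j+1)L}$, and let $u$ be the value of the server's digits in the band. Then $u\equiv v'\pmod H$, $|u|<H$ and $|v'|\le H/8$.

If $u\ne v'$, then $u=v'+\sigma H$ for a sign $\sigma$, and $|u|\ge7H/8$. This forces the top three digits of the band to equal $\sigma$. Replacing them by the single term $-\sigma H/8$ gives a representation of $v'$ with two fewer terms. Hence, whether or not $u=v'$, the server has at least $\mathrm{wt}(v')$ non-zero digits in the band. Equality holds only if these digits form a minimal representation of $v'$.

A far server has at worst one term fewer than in a selection. So $N_j-\omega$ is at least the number of near servers in copy $j$ minus the number of far servers in it. With (11), this proves the second inequality.

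Suppose that copy $j$ has no far server and $N_j=\omega$. Then its servers own all non-zero digits of the band, and these digits form a selection, shifted by $jL$ levels. The selection is balanced by (1), contrary to Lemma 7. So $N_j-\omega\ge1$ for every copy with no far server. For a copy with $c\ge1$ far servers, $N_j-\omega\ge-c\ge1-2c$. Summing in (11) proves the first inequality. ∎

### B. Relative Error and Lifting

**Theorem 3.** *Fix $\varepsilon\in(0,1)$. Given a partition $P$ of $2^W$ with positive weights, an integer $n$ and a rational $e>0$, it is NP-hard to distinguish between the following cases:*

1. *Some partition $Y$ with $\lambda(Y)\le n$ has $L_{\infty,r}(Y,P)\le e$.*
2. *Every partition $Y$ with $\lambda(Y)\le n+(n+W)^{1-\varepsilon}$ has $L_{\infty,r}(Y,P)>(3-\varepsilon)e$.*

*Proof.* Choose a constant $\Delta\ge2$ with $2^{1-\Delta}\le\varepsilon/2$. Take $\gamma=1$ and $e=2^{-2M-1}$. The construction takes polynomial time. A flexible server of level $t$ has $e\,p_i=2^{t-1}(1+3e)$. If $\varphi$ is satisfiable, Lemma 8 therefore gives the first case.

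Suppose that $\varphi$ is unsatisfiable and $L_{\infty,r}(Y,P)\le(3-\varepsilon)e$. A rigid server has $p_i<2^{M+1}$, so $|y_i-p_i|<1$. Every target has $y_i\ge p_i/2\ge2^{M-2}\ge2^{mL}$. Thus $Y$ is admissible. For large $\varphi$, every flexible server has
$$\eta_i\le(3-\varepsilon)(1+3e)\le3-\varepsilon/2,$$
so none is far. Lemma 9 gives $\lambda(Y)\ge n+m/2$. By (10), the second case holds. ∎

**Corollary 4.** *Deciding whether a lifting instance has a solution with at most $n$ rules is NP-complete. For every fixed $\varepsilon\in(0,1)$, it is NP-hard to solve Problem 2 with at most $W^{1-\varepsilon}$ rules more than the minimum.*

*Proof.* Membership in NP follows from Fact 1. The condition $L_{\infty,r}(Y,P)\le e$ defines an interval for each target, and $P$ is feasible for these intervals. Now apply Theorem 3. ∎

### C. Divergences

Let $\psi:[0,\infty)\to\mathbb R\cup\{\infty\}$ be convex and three times continuously differentiable near $1$, with $\psi(1)=0$ and $\psi''(1)>0$. Define
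$$D_\psi(Y,P)=\sum_ip_i\,\psi(y_i/p_i).$$
The choices $u\ln u$, $-\ln u$, $(u-1)^2$ and $(\sqrt u-1)^2$ give, up to scaling, the two Kullback–Leibler divergences, $\chi^2$, and the squared Hellinger distance.

**Theorem 5.** *Fix such a function $\psi$, and fix $\varepsilon\in(0,1)$. Unless P $=$ NP, no polynomial-time algorithm, given $n$ and a partition $P$ with positive weights, always returns a partition $Y$ with*
$$\lambda(Y)\le n+(n+W)^{1-\varepsilon}\qquad\text{and}\qquad D_\psi(Y,P)\le\min_{\lambda(Y')\le n}D_\psi(Y',P).$$

*Proof.* Subtracting $\psi'(1)(u-1)$ from $\psi(u)$ does not change $D_\psi$. After scaling, we may therefore assume that $\psi\ge0$ and $\psi(1+u)=u^2(1+O(|u|))$ near $u=0$.

Let $q$ be the number of flexible servers in one copy. It does not depend on $\Delta$, and $q\le4L$. Take $\gamma=2$, and the smallest $\Delta$ with $2^{1-\Delta}\le1/(6q)$. Let $Y$ be the output of the algorithm. We claim that $\varphi$ is satisfiable if and only if
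$$Y\text{ is admissible}\qquad\text{and}\qquad\sum_{i\text{ flexible}}\eta_i^2<mq+m. \tag{12}$$
This condition can be checked in polynomial time, so the claim proves the theorem.

Suppose that $\varphi$ is satisfiable. A flexible server whose relative error is at most $2^{-M}$ contributes
$$\eta_i^2\,2^{-2M-2}\,(1+O(2^{-M})) \tag{13}$$
to the divergence. Comparing with the partition of Lemma 8 gives $D_\psi(Y,P)\le mq\,2^{-2M-2}(1+O(2^{-M}))$.

All summands of $D_\psi$ are non-negative, $p_i\ge2^{M-1}$, and $mq\le2M$. So $\psi(y_i/p_i)=O(M2^{-3M})$ for every $i$. Since $\psi$ is monotone on each side of $1$, every relative error is $O(\sqrt M\,2^{-3M/2})=o(2^{-M})$. Hence $Y$ is admissible, and (13) applies to it. We obtain $\sum_i\eta_i^2\le mq(1+O(2^{-M}))<mq+m$, as required.

Now suppose that $\varphi$ is unsatisfiable and $Y$ is admissible. By (10) and Lemma 9,
$$n_{\rm far}\ge3m/8,\qquad n_{\rm near}\le n_{\rm far}+m/4\le\tfrac53n_{\rm far}.$$
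By the choice of $\Delta$, a far server has $\eta_i^2\ge8$, and a flexible server that is not near has $\eta_i^2\ge1-1/q$. Therefore
$$\sum_i\eta_i^2\ge(mq-n_{\rm near}-n_{\rm far})(1-1/q)+8n_{\rm far}\ge mq-m+\tfrac{16}3n_{\rm far}\ge mq+m,$$
and (12) fails. ∎

## VII. Related Work

**Prefix Tables for Partitions:** Wang et al. [2] split traffic with disjoint prefixes, and Niagara [3] exploits overlapping ones. Optimal exact tables were found for two targets in [4], and for any number of targets in [5]. The closest works are [1] and [6], whose algorithms are exact for their measures and need no spare rules. Theorem 3 shows that the exact algorithms of [1] have no polynomial-time extension to the two-sided relative error unless P $=$ NP. It was noted in [1] that the problem is NP-hard when addresses have arbitrary weights, by a reduction from Partition. That reduction does not apply to equally likely addresses.

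**Signed Representations:** The connection between prefix rules and signed binary representations is due to [4]. The bound $\lambda(Y)\ge\frac12\big(1+\sum_i\mathrm{wt}(y_i)\big)$ appears in [7], and Lemma 9 applies the same counting idea within bands of levels. The non-uniqueness of minimal representations, of which Lemma 6 is an instance, is well known and was studied in [11].

**Rounding and Reduction Techniques:** Lemma 3 follows the approach of Karmarkar and Karp for bin packing [8]. That few coupling constraints leave few fractional blocks is the Shapley–Folkman principle [12]. The steps specific to our problem are Lemma 1 and the choice of a separate rounding scale for each target. Together they reduce the loss from $O(W)$ rules to $O(1)$ rules for all but one of the fractional targets. Carrying truth values along two nested families of intervals resembles a scheduling reduction of Elffers and de Weerdt [13].

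## VIII. Conclusions and Future Work

We showed that $4W+10$ spare prefix rules suffice to match, in polynomial time, the best table for any load intervals and any integer-valued convex server costs. Unless P $=$ NP, this cannot be reduced to $W^{1-\varepsilon}$ rules, already for the two-sided relative error or for $\chi^2$.

Several questions remain. We do not know whether the two-sided relative error can be approximated within some constant factor with no spare rules. We also do not know whether $(1+\varepsilon)n$ rules suffice when $n=O(W)$. Finally, Algorithm 1 relies on the ellipsoid method, and we have not implemented it. A combinatorial algorithm with the same guarantee would be of practical interest.

## References

[1] Y. Sadeh, O. Rottenstreich, and H. Kaplan, "Optimal weighted load balancing in TCAMs," *IEEE/ACM Trans. Netw.*, 2022. arXiv:2112.14732.

[2] R. Wang, D. Butnariu, and J. Rexford, "OpenFlow-based server load balancing gone wild," in *USENIX Hot-ICE*, 2011.

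[3] N. Kang, M. Ghobadi, J. Reumann, A. Shraer, and J. Rexford, "Efficient traffic splitting on commodity switches," in *ACM CoNEXT*, 2015.

[4] O. Rottenstreich, Y. Kanizo, H. Kaplan, and J. Rexford, "Accurate traffic splitting on commodity switches," in *ACM SPAA*, 2018.

[5] Y. Sadeh, O. Rottenstreich, A. Barkan, Y. Kanizo, and H. Kaplan, "Optimal representations of a traffic distribution in switch memories," *IEEE/ACM Trans. Netw.*, vol. 28, no. 2, pp. 930–943, 2020.

[6] Y. Sadeh, O. Rottenstreich, and H. Kaplan, "Minimal total deviation in TCAM load balancing," in *IEEE INFOCOM*, 2022.

[7] Y. Sadeh, O. Rottenstreich, and H. Kaplan, "Codes for load balancing in TCAMs: Size analysis," arXiv:2212.13256.

[8] N. Karmarkar and R. M. Karp, "An efficient approximation scheme for the one-dimensional bin-packing problem," in *IEEE FOCS*, 1982.

[9] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

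[10] M. de Berg and A. Khosravi, "Optimal binary space partitions for segments in the plane," *Int. J. Comput. Geom. Appl.*, vol. 22, no. 3, 2012.

[11] P. J. Grabner and C. Heuberger, "On the number of optimal base 2 representations of integers," *Des. Codes Cryptogr.*, vol. 40, 2006.

[12] J.-P. Aubin and I. Ekeland, "Estimates of the duality gap in nonconvex optimization," *Math. Oper. Res.*, vol. 1, no. 3, 1976.

[13] J. Elffers and M. de Weerdt, "Scheduling with two non-unit task lengths is NP-complete," arXiv:1412.3095.
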